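# One Inequality for Two Algorithms: A Short Proof of Last-Iterate Convergence in Time-Varying Multi-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Yu (2025) established last-iterate convergence rates for the extra gradient (EG) and optimistic gradient (OG) algorithms in time-varying games that converge to a smooth monotone game. Their proof treats two algorithms under three hypotheses and rests on two sum-of-squares identities. We give one short, self-contained argument for all six cases. Its core is a three-line inequality for the tangent residual after a projected step in an arbitrary direction. Once this is available, the outdated gradient used by OG and the variation of the game are both handled by the triangle inequality. The argument also proves more. It allows every step size below $1/L$ for EG and below $1/(2L)$ for OG, and it replaces the tail sum of the perturbations by the tail sum of their squares.

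## 1 Introduction

This paper concerns gradient-based learning when the players' costs change from round to round and approach those of a monotone game. For a fixed smooth monotone game, Cai et al. (2022) proved that the last iterates of EG (Korpelevich (1976)) and OG (Popov (1980)) have error $O(1/\sqrt T)$ under arbitrary convex constraints. Chen and Yu (2025, Theorems 2 and 4) extended this to gradient feedback $F+G_k$ with summable perturbations $G_k$. Their rate is governed by $1/\sqrt T$ and $(\sum_{k\ge T/2}\max\|G_k\|)^{1/2}$.

The difficult step is to show that a potential built from the tangent residual almost decreases. Following the computer-aided proofs of Cai et al., Chen and Yu add seven weighted relations for EG and eight for OG, and rewrite each total as a sum of squares plus errors. They then need best-iterate estimates for each algorithm under each hypothesis. This suggests a question:

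> *Can a single elementary inequality account for the last-iterate rates of both algorithms, perturbations included?*

**Contribution.** We show that it can. Scale the step size to one, and write $r$ for the tangent residual and $\Pi$ for the projection onto the action set. For every feasible $z$ and **every** vector $q$, the point $z^+=\Pi[z-q]$ satisfies

$$
r(z^+)^2+\big\|z^+-\Pi[z-F(z)]\big\|^2\le r(z)^2+\|F(z^+)-q\|^2. \tag{$\star$}
$$

The reference point $\Pi[z-F(z)]$ is virtual: neither OG nor perturbed EG computes it. Using it in place of the actual half step simplifies the analysis in three ways.

- Inequality $(\star)$ mentions no algorithm and no perturbation, and it replaces both sum-of-squares identities.
- EG and OG differ only through an integer $m\in\{1,2\}$. One scalar estimate, valid for $m\eta L<1$, closes both the best-iterate bound and the monotonicity bound.
- One growth condition covers the three hypotheses on $G_k$, so there is no case analysis.

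Only textbook facts about convex functions and projections are used without proof.

**Organization.** Section 2 sets up the model. Section 3 states the results and recovers the theorems of Chen and Yu. Section 4 gives two examples, and Section 5 concludes. Appendices A and B contain the complete proofs.

### 1.1 Related work

**Time-varying games.** Duvocelle et al. (2023) studied games with a strictly monotone limit, and Feng et al. (2023) studied unconstrained bilinear games. The closest work is Chen and Yu (2025). We keep their overall plan, which is also that of Cai et al. (2022): bound the best iterate, then show that later iterates cannot be much worse.

**Proofs of last-iterate rates in fixed games.** We take the tangent residual as a potential from Cai et al. (2022), and our OG potential is a variant of theirs. Gorbunov et al. (2022) gave another computer-aided proof for constrained OG, with $\eta\le1/(4L)$. Tran-Dinh (2023) and Tran-Dinh and Nguyen-Trung (2024) analysed EG and OG in a common scheme, using 3-cyclic monotonicity at the three points of an iteration. Upadhyaya et al. (2025) gave a Lyapunov proof for EG with a little-$o$ rate. The preprint *Correcting best responses* (2026, Appendix E) relates their Lyapunov function to the regularized gap function of Fukushima (1992), which also appears inside our proof of $(\star)$.

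For unperturbed EG, the virtual point is the actual half step. There $(\star)$ rearranges inequalities used in these works, and we claim no novelty for that case. What is new, to our knowledge, is to leave $q$ free and keep the reference point virtual, so that the same three lines settle OG and the time-varying case. Our best-iterate bound combines the classical distance estimate (see Nemirovski (2004) and Hsieh et al. (2019)) with the usual quasi-Fejér treatment of summable errors.

## 2 Notations and Preliminaries

**Convergent perturbed games.** There are $N$ players with nonempty closed convex action sets $\mathcal Z^{(i)}$, and $\mathcal Z=\prod_i\mathcal Z^{(i)}\subseteq\mathbb R^n$. The product structure is needed only for the total gap defined below. Let $\Pi$ be the Euclidean projection onto $\mathcal Z$, and let

$$N_{\mathcal Z}(z)=\{\nu:\langle\nu,u-z\rangle\le0\text{ for all }u\in\mathcal Z\}$$

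be the normal cone. The limit game has costs $f^{(i)}$ and gradient operator $F=(\nabla_{z^{(i)}}f^{(i)})_{i=1}^N$. The game at time $k$ has gradient operator $F_k=F+G_k$.

**Assumption 1.** *$F$ is $L$-Lipschitz and monotone on $\mathcal Z$, the latter meaning $\langle F(z)-F(u),z-u\rangle\ge0$. The limit game has a Nash equilibrium $z^*$, that is, $\langle F(z^*),u-z^*\rangle\ge0$ for all $u\in\mathcal Z$.*

**Assumption 2.** *There are $c_k\ge0$ with $\sigma:=\sum_{k\ge0} c_k<\infty$ such that $\|G_k(z)\|\le c_k(1+\|z-z^*\|)$ for all $z\in\mathcal Z$.*

Chen and Yu work under Assumption 1 and one of the following hypotheses, which are their Assumptions 2, 3 and 4. Here $M_k$, their $\max\|G_k\|$, is the supremum of $\|G_k\|$ over $\mathcal Z$ if $\mathcal Z$ is bounded, and over all points generated by the algorithm otherwise.

- **(H1)** $\mathcal Z$ is bounded and $\sum_kM_k<\infty$.
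- **(H2)** (H1) holds, and $G_k$ is $L_{G_k}$-Lipschitz with $\sum_kL_{G_k}<\infty$.
- **(H3)** $G_k(z^*)=0$, and $G_k$ is $L_{G_k}$-Lipschitz with $\sum_kL_{G_k}<\infty$.

Each implies Assumption 2. Take $c_k=M_k$ under (H1) or (H2), and $c_k=L_{G_k}$ under (H3).

**Learning algorithms.** Both algorithms have the form

$$
y_k=\Pi[z_k-\eta F_k(x_k)],\qquad z_{k+1}=\Pi[z_k-\eta F_k(y_k)], \tag{1}
$$

with step size $\eta>0$, arbitrary starting points $z_0,w_0\in\mathcal Z$, and the following dictionary.

| Algorithm | $x_k$ | $y_k$ | Played profile $\zeta_k$ | $m$ |
|---|---|---|---|---|
| EG | $z_k$ | $z_{k+1/2}$ | $z_k$ | $1$ |
| OG | $w_k$ | $w_{k+1}$ | $w_k$ | $2$ |

We write

$$
h_k=\|x_k-z_k\|,\qquad \varepsilon_k=\max\{\|G_k(x_k)\|,\|G_k(y_k)\|\}.
$$

**Measures of proximity to equilibrium.** All measures refer to the limit game. The *tangent residual* is

$$r(z)=\min_{\nu\in N_{\mathcal Z}(z)}\|F(z)+\nu\|.$$

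By Moreau's decomposition, this is the norm of the projection of $-F(z)$ onto the tangent cone at $z$, which is the definition Chen and Yu use. For $D>0$, the *gap* and the *total gap* are

$$
\operatorname{Gap}_D(z)=\max_{u\in\mathcal Z,\ \|u-z\|\le D}\langle F(z),z-u\rangle,
$$

$$
\operatorname{TGap}_D(z)=\sum_{i=1}^N\Big(f^{(i)}(z)-\min_{u^{(i)}\in\mathcal Z^{(i)},\ \|u^{(i)}-z^{(i)}\|\le D}f^{(i)}(u^{(i)},z^{(-i)})\Big).
$$

The quantity to be bounded is

$$
\operatorname{Err}_D(z)=\max\Big\{r(z),\ \frac{\operatorname{Gap}_D(z)}{D},\ \frac{\operatorname{TGap}_D(z)}{\sqrt N D}\Big\}.
$$

**Normalization.** Multiplying all costs by $\eta$ and using step size one leaves the iterates unchanged. It multiplies $L$, $c_k$, $\varepsilon_k$ and $\operatorname{Err}_D$ by $\eta$. In Sections 3.1 and 3.2 and in the appendices we therefore take $\eta=1$, assume the step-size condition $mL<1$, and set

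$$
\kappa=mL,\qquad K=\frac{8}{1-\kappa}.
$$

## 3 Last-Iterate Convergence Results of the EG and OG Algorithms

For both algorithms we use the potential

$$
\Phi_k=r(z_k)^2+L^2h_k^2 .
$$

We show that it is summable and that it almost decreases. The last-iterate rate follows from these two facts.

### 3.1 Best-iterate convergence

**Lemma 1.** *Under Assumptions 1 and 2, the iterates are bounded, and the sums $\sum_{k\ge0}\varepsilon_k^2$ and $\sum_{k\ge1}\Phi_k$ are finite. Both sums are bounded in terms of $\kappa$, $\sigma$, $\|z_0-z^*\|$ and $h_0$ alone.*

In particular, the smallest $\Phi_k$ with $T/2\le k<T$ is $O(1/T)$. The proof is in Appendix B.1.

### 3.2 Approximate monotonicity

**Lemma 2** (One projected step). *Let $F$ be monotone on $\mathcal Z$, $z\in\mathcal Z$ and $q\in\mathbb R^n$. Put $z^+=\Pi[z-q]$ and $\bar z=\Pi[z-F(z)]$. Then*

$$
r(z^+)^2+\|z^+-\bar z\|^2\le r(z)^2+\|F(z^+)-q\|^2 .
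$$

When $\mathcal Z=\mathbb R^n$, expanding the squares shows that this is exactly the monotonicity of $F$ at the pair $z,z^+$. The lemma says that monotonicity, written in this form, survives projection.

In (1), the loss $\|F(z^+)-q\|$ is controlled by $\|z_{k+1}-y_k\|$. This distance differs from the gain $\|z^+-\bar z\|$ by at most $Lh_k+\varepsilon_k$. Comparing the two gives the next result.

**Theorem 1.** *Under Assumption 1, $\Phi_{k+1}\le\Phi_k+K\varepsilon_k^2$ for all $k\ge0$.*

Both proofs are in Appendix B.2.

### 3.3 Last-iterate convergence

**Theorem 2** (Last-iterate convergence of EG and OG). *Let Assumptions 1 and 2 hold, with $\eta L<1$ for EG and $\eta L<1/2$ for OG. Then for all $T\ge2$ and $D>0$,*

$$
\operatorname{Err}_D(\zeta_T)\le C\Bigg(\frac1{\sqrt T}+\sqrt{\sum_{T/2\le k<T}\varepsilon_k^2}\Bigg),
$$

*where $C$ depends only on $\eta$, $L$, $\sigma$, $\|z_0-z^*\|$ and $h_0$. For each fixed run, the term $1/\sqrt T$ can be replaced by $o(1/\sqrt T)$.*

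The proof is in Appendix B.3. The main results of Chen and Yu are special cases.

**Corollary 1** (Chen and Yu (2025), Theorems 2 and 4). *Let Assumption 1 hold, and write $L_G=\max_kL_{G_k}$. In each row of the table below, for every $D>0$,*

$$
\operatorname{Err}_D(\zeta_T)=O\Bigg(\max\Bigg\{\frac1{\sqrt T},\ \sqrt{\sum_{k\ge T/2}M_k},\ R_T\Bigg\}\Bigg).
$$

| Case | Step-size condition | $R_T$ |
|---|---|---|
| EG, (H1) | $\eta L<1$ | $M_T$ |
| EG, (H2) | $\eta^2(L^2+2L_G(L+L_G))<1$ | $M_T$ |
| EG, (H3) | $\eta^2(L^2+2L_G(L+L_G))+4\eta L_G<1$ | $\max_{k\ge T/2}L_{G_k}$ |
| OG, (H1) | $6\eta^2L^2<1$ | $M_T$ |
| OG, (H2) | $\eta^2(6L^2+4LL_G+2L_G^2)<1$ | $M_T$ |
| OG, (H3) | $2\eta(L+L_G)<1$ and $4\eta L_G<1$ | $\max\{M_T,L_{G_{T-1}}\}$ |

*Proof.* Every row implies Assumption 2 and $m\eta L<1$. We have $\varepsilon_k\le M_k$ by definition, and $\sup_j\varepsilon_j<\infty$ by Lemma 1. Hence $\varepsilon_k^2\le(\sup_j\varepsilon_j)M_k$, and Theorem 2 gives the bound even without $R_T$. The value $T=1$ is absorbed in the constant. $\square$

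## 4 Examples of Time-Varying Games

**Example 1 (the rate improves).** Suppose that $c_k$ and $M_k$ are of order $k^{-\alpha}$ with $1<\alpha<2$. The bound in Corollary 1 is then no better than $T^{-(\alpha-1)/2}$. Since $\sum_{k\ge T/2}\varepsilon_k^2=O(T^{1-2\alpha})$, Theorem 2 gives $o(1/\sqrt T)$.

**Example 2 (the perturbation term is needed).** Take one player with $\mathcal Z=[-1,1]$ and cost $z^2/2+\gamma_kz$ at time $k$. Let $\gamma_k=j^{-2}$ if $k=2^j$ with $j\ge1$, and $\gamma_k=0$ otherwise, so that (H1) holds. EG with $\eta=1/2$ and $z_0=0$ stays in the interior and satisfies $z_{k+1}=\frac34z_k-\frac14\gamma_k\le0$. At the times $T=2^j+1$,

$$
r(z_T)=|z_T|\ge\frac{1}{4j^2}=\frac14\sqrt{\sum_{T/2\le k<T}\varepsilon_k^2}.
$$

This is of order $(\log T)^{-2}$. So the second term in Theorem 2 cannot be dropped, and here it is attained up to a constant.

## 5 Conclusions

The last-iterate rates of EG and OG in convergent perturbed games follow from the classical distance estimate and one inequality about a projected step. The perturbations enter the approximate monotonicity only through their squares. Their summability is needed only for the best-iterate bound, so Lemma 1 is the part to revisit for other models of time variation.

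## A Auxiliary Lemmas

Recall that $\Pi$ is nonexpansive, and that a point $y\in\mathcal Z$ equals $\Pi[v]$ exactly when $v-y\in N_{\mathcal Z}(y)$. The facts in the first lemma are standard.

**Lemma 3.** *Let $z,u\in\mathcal Z$, $p\in\mathbb R^n$ and $y=\Pi[z-p]$. Then*

$$2\langle p,y-u\rangle\le\|z-u\|^2-\|z-y\|^2-\|y-u\|^2, \tag{2}$$

$$\|z-y\|^2\le\langle p,z-y\rangle, \tag{3}$$

$$r(y)\le\|z-y+F(y)-p\|, \tag{4}$$

$$\langle F(z),z-u\rangle\le r(z)\|z-u\|. \tag{5}$$

*Moreover, if $F$ is monotone, then $\operatorname{Err}_D(z)=r(z)$ for every $D>0$.*

*Proof.* The vector $z-p-y$ lies in $N_{\mathcal Z}(y)$, which gives (4). It also gives $2\langle p,y-u\rangle\le2\langle z-y,y-u\rangle$, which is (2). Taking $u=z$ in (2) gives (3). For (5), add to $F(z)$ the normal vector $\nu$ attaining $r(z)$, and use $\langle\nu,z-u\rangle\ge0$ and Cauchy–Schwarz.

By (5), $\operatorname{Gap}_D(z)\le Dr(z)$. Each function $f^{(i)}(\cdot,z^{(-i)})$ has a monotone gradient, so it is convex. Let $u\in\mathcal Z$ collect the minimizers in the total gap. Then $\|z-u\|\le\sqrt ND$, so convexity and (5) give

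$$\operatorname{TGap}_D(z)\le\langle F(z),z-u\rangle\le\sqrt ND\,r(z).\qquad\square$$

**Lemma 4.** *Let $t,h,\varepsilon\ge0$, with $h=0$ if $m=1$. Then*

$$
m\big(L(t+h)+2\varepsilon\big)^2\le\kappa(t^2+h^2)+K\varepsilon^2 .
$$

*Proof.* Put $X=\sqrt{t^2+h^2}$, so that $t+h\le\sqrt m\,X$. The left side is then at most $(\kappa X+2\sqrt m\,\varepsilon)^2$. By convexity of the square, with weights $\kappa$ and $1-\kappa$, this is at most $\kappa X^2+4m\varepsilon^2/(1-\kappa)$. Finally, $4m\le8$. $\square$

## B Proofs for Last-Iterate Convergence of the EG and OG Algorithms

Throughout, $\eta=1$ and $L\le\kappa<1$. Write

$$
p_k=F_k(x_k),\qquad q_k=F_k(y_k),\qquad a_k=\|z_k-y_k\|,\qquad d_k=\|y_k-z_{k+1}\|.
$$

For both algorithms, $y_k=\Pi[z_k-p_k]$, $z_{k+1}=\Pi[z_k-q_k]$ and

$$
h_{k+1}^2=(m-1)d_k^2. \tag{6}
$$

### B.1 Proof of Lemma 1

*Distance estimate.* Apply (2) to $z_{k+1}$ with $u=z^*$, and to $y_k$ with $u=z_{k+1}$. Adding the two inequalities gives

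$$
\begin{aligned}
\|z_{k+1}-z^*\|^2-\|z_k-z^*\|^2
&\le-a_k^2-d_k^2+2\langle q_k-p_k,y_k-z_{k+1}\rangle+2\langle q_k,z^*-y_k\rangle\\
&\le-a_k^2+\|q_k-p_k\|^2+2\varepsilon_k\|y_k-z^*\|.
\end{aligned}
$$

The second line uses Young's inequality and $\langle F(y_k),y_k-z^*\rangle\ge\langle F(z^*),y_k-z^*\rangle\ge0$. Since $\Pi$ is nonexpansive and $F$ is Lipschitz,

$$
d_k\le\|q_k-p_k\|\le L(a_k+h_k)+2\varepsilon_k. \tag{7}
$$

By (6), (7) and Lemma 4,

$$\|q_k-p_k\|^2+h_{k+1}^2\le m\|q_k-p_k\|^2\le\kappa(a_k^2+h_k^2)+K\varepsilon_k^2.$$

Therefore $E_k:=1+\|z_k-z^*\|^2+h_k^2$ satisfies

$$
E_{k+1}+(1-\kappa)(a_k^2+h_k^2)\le E_k+K\varepsilon_k^2+2\varepsilon_k\|y_k-z^*\|. \tag{8}
$$

*Summing the errors.* Put $B=\sqrt3\,(2+\sigma)$. The triangle inequality gives

$$
1+\|x_k-z^*\|\le1+\|z_k-z^*\|+h_k\le\sqrt{3E_k}.
$$

Comparing $y_k$ with $z^*=\Pi[z^*-F(z^*)]$ and using Assumption 2 gives

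$$
1+\|y_k-z^*\|\le1+\|z_k-z^*\|+(L+c_k)(1+\|x_k-z^*\|)\le B\sqrt{E_k}.
$$

Hence $\varepsilon_k\le Bc_k\sqrt{E_k}$. The right side of (8) is thus at most $(1+\lambda c_k)E_k$, where $\lambda=(K\sigma+2)B^2$. It follows that $E_k\le\bar E:=e^{\lambda\sigma}E_0$ for all $k$, so all iterates are bounded. Summing (8), and summing the squared bound on $\varepsilon_k$, we obtain

$$
(1-\kappa)\sum_{k\ge0}(a_k^2+h_k^2)\le E_0+\lambda\sigma\bar E,\qquad\sum_{k\ge0}\varepsilon_k^2\le B^2\sigma^2\bar E. \tag{9}
$$

*Passing to the potential.* By (4) and (7),

$$
r(z_{k+1})\le(a_k+d_k)+(Ld_k+\varepsilon_k)\le5(a_k+h_k+\varepsilon_k).
$$

Also $Lh_{k+1}\le d_k\le2(a_k+h_k+\varepsilon_k)$. So $\Phi_{k+1}\le87(a_k^2+h_k^2+\varepsilon_k^2)$, which is summable by (9). $\square$

### B.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Squaring (4) gives

$$r(z^+)^2-\|F(z^+)-q\|^2\le\|z-z^+\|^2+2\langle F(z^+)-q,z-z^+\rangle.$$

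Consequently,

$$
\begin{aligned}
r(z^+)^2-\|F(z^+)-q\|^2
&\le2\langle F(z),z-z^+\rangle-\|z-z^+\|^2\\
&\le2\langle F(z),z-\bar z\rangle-\|z-\bar z\|^2-\|z^+-\bar z\|^2\\
&\le r(z)^2-\|z^+-\bar z\|^2 .
\end{aligned}
$$

The first line uses monotonicity and (3) with $p=q$. The second is (2) with $p=F(z)$, $y=\bar z$ and $u=z^+$. The third uses (5) and $2rt-t^2\le r^2$. $\square$

*Proof of Theorem 1.* Put

$$\bar z_k=\Pi[z_k-F(z_k)],\qquad s_k=\|z_{k+1}-\bar z_k\|,\qquad \beta_k=Ld_k+\varepsilon_k.$$

Since $\|F(z_{k+1})-q_k\|\le\beta_k$, Lemma 2 and (6) give

$$
\Phi_{k+1}\le r(z_k)^2-s_k^2+\beta_k^2+(m-1)L^2d_k^2\le r(z_k)^2-s_k^2+m\beta_k^2 .
$$

By nonexpansiveness, $\|y_k-\bar z_k\|\le\|p_k-F(z_k)\|\le Lh_k+\varepsilon_k$. Hence $d_k\le s_k+Lh_k+\varepsilon_k$, and so

$$\beta_k\le L(s_k+Lh_k)+2\varepsilon_k.$$

Lemma 4, with $t=s_k$ and $h=Lh_k$, now gives $m\beta_k^2\le s_k^2+L^2h_k^2+K\varepsilon_k^2$. Therefore $\Phi_{k+1}\le\Phi_k+K\varepsilon_k^2$. $\square$

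### B.3 Proof of Theorem 2

Let $I=\{k\in\mathbb N:T/2\le k<T\}$. This set contains $T-1$ and has $\lfloor T/2\rfloor\ge T/3$ elements. Iterating Theorem 1 from the index in $I$ at which $\Phi_k$ is smallest gives

$$
\max\{\Phi_{T-1},\Phi_T\}\le\frac3T\sum_{k\in I}\Phi_k+K\sum_{k\in I}\varepsilon_k^2. \tag{10}
$$

The played profile $\zeta_T$ is either $z_T$ or $y_{T-1}$. For the former, $r(z_T)^2\le\Phi_T$. For the latter, (3) and (5) give

$$a_k^2\le\langle p_k,z_k-y_k\rangle\le\big(r(z_k)+Lh_k+\varepsilon_k\big)a_k.$$

Together with (4), this yields

$$
r(y_k)\le a_k+L(a_k+h_k)+\varepsilon_k\le3\big(r(z_k)+Lh_k+\varepsilon_k\big),
$$

so $r(y_{T-1})^2\le27(\Phi_{T-1}+\varepsilon_{T-1}^2)$. In both cases, Lemma 3 and (10) give

$$
\operatorname{Err}_D(\zeta_T)^2=r(\zeta_T)^2\le\frac{81}{T}\sum_{k\ge T/2}\Phi_k+27(K+1)\sum_{T/2\le k<T}\varepsilon_k^2 .
$$

By Lemma 1, the sum $\sum_{k\ge T/2}\Phi_k$ is bounded in terms of $\kappa$, $\sigma$, $\|z_0-z^*\|$ and $h_0$, and it tends to zero as $T\to\infty$. Taking square roots and undoing the normalization proves both claims. $\square$
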